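# Subspace Clustering of Subspaces under Worst-Case Interference: Overlap and the Number of Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Subspace Clustering of Subspaces, each of $K$ unlabeled matrices of size $N\times(L+m)$ spans one of $R\ge2$ unknown $L$-dimensional subspaces, together with $m\ge1$ interfering directions of its own. We ask how many matrices are needed to estimate the subspaces to a fixed accuracy in Gaussian noise of known level $\sigma$. We treat $R,L,m$ as constants and require each cluster to hold a fixed fraction of the matrices. The interference is arbitrary, except that it is not concentrated in any direction and the clean singular values lie in a fixed, sufficiently wide range. For arbitrary separated subspaces, the minimax number of matrices is of order
$$N\sigma^2(1+\sigma^2)+(1+\sigma^4)^R(1+N\sigma^4)^{mR}$$
for all $\sigma$ and all large $N$. For well-conditioned independent subspaces with $L\ge2$, the exponents $R$ and $mR$ fall to $2$ and $m$. If every two subspaces have $j$ principal angles bounded away from zero, the exponents $R$ and $m\lceil R/j\rceil$ suffice. This is sharp for each fixed large $N$, and uniformly in $N$ when $j$ divides $R$ and $j\le m$. For fixed large $N$ and a small enough lower bound on the cluster fractions, we also find the exact noise exponent for distinguishing any two given collections of subspaces.

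**Keywords:** Subspace Clustering, Partially Shared Subspaces, Generalized Canonical Correlation Analysis, Minimax Sample Complexity, Method of Moments

## I. Introduction

Many datasets consist of matrices, or *views*, whose column spaces mix a component of interest with local interference. A base station receives users that other stations also hear, along with users of its own. A patch of a hyperspectral image contains the materials of its class, along with incidental ones. If all views share one subspace, recovering it is the task of Generalized Canonical Correlation Analysis [2].

Karakasis and Sidiropoulos [1] introduced Subspace Clustering of Subspaces (SCoS), in which the views fall into unknown clusters and each cluster shares its own subspace. They fit a block term decomposition to the projectors of the views and give conditions for uniqueness without noise. Their experiments show robustness to noise and to random interference. They also report that heavily overlapping subspaces are troublesome for several algorithms.

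Two questions follow. Can a large number of views compensate for noise, although every view brings new unknown interference? And is overlap an obstacle for particular algorithms, or for all of them?

Earlier work treats interference and unknown labels separately. For one shared subspace, Yang and Ma [3] found an error floor for spectral estimators that persists as views are added. Li and Lyu [4] related it to the geometry of the loadings, and Song, Yang and Ma [5] obtained minimax rates by bias correction. Without interference, unions of subspaces can be learned from vanishing polynomials [6] and debiased moments [7], and moment comparisons give sharp rates for Gaussian mixtures and multi-reference alignment [8]–[10]. These results do not say how the two difficulties interact.

We answer both questions. Write $L$ for the shared dimension, $m$ for the number of interfering directions per view, $R$ for the number of clusters, $N$ for the ambient dimension and $\sigma$ for the noise level. Put
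$$a=1+\sigma^4,\qquad b=1+N\sigma^4 .$$

First, we reduce SCoS to a question about subspaces without interference. Consider the polynomials in the minors of a basis that separate two given collections of subspaces. Charge $i+m$ for each minor of size $i$. In fixed dimension, the cheapest such polynomial determines the exact noise exponent for distinguishing the two collections (Theorem 1).

Second, we show that estimation takes $N\sigma^2(1+\sigma^2)$ views plus the following term (Theorems 2 and 3).

| Shared subspaces | Additional views | Matching lower bound |
|---|---|---|
| Separated, any overlap | $a^Rb^{mR}$ | uniform in $N$ |
| Every pair differs in $j$ directions | $a^Rb^{m\lceil R/j\rceil}$ | uniform in $N$ if $j$ divides $R$ and $j\le m$; otherwise for fixed $N$ |
| Independent, $L=1$ | $a^2b^{2m}$ | uniform in $N$ |
| Independent, $L\ge2$ | $a^2b^{m}$ | uniform in $N$ |

Thus interference costs a factor $b^m$, and the geometry decides how many times this factor is paid. It is paid once for any fixed number of independent planes, and once per cluster for planes that share a line inside a three-dimensional space.

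Third, we give an estimator that attains these bounds. We also show that the least-squares fit of [1] can fail with arbitrarily many views, at noise levels where $O(\sqrt N)$ views suffice.

The results concern the subspaces, not the labels of individual views. The constants depend on $R$, $L$, $m$, the accuracy and the regularity parameters of Section III, and we do not track this dependence. The lower bounds require $N$ and the permitted condition number to exceed constants.

Several tools are borrowed. Unbiased polynomial estimates and moment comparisons are used as in [8], [9]. The initial principal component step follows [10]. The duality between matching moments and polynomials is classical [11], and so is the presence of a highest weight vector in an invariant cone [12].

**Notation:** A subspace and an orthonormal basis of it share one symbol. The projector onto $S$ is $P_S$, and $P_S^\perp=I-P_S$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The chordal distance between subspaces of equal dimension is $\operatorname{dist}(F,G)=\|P_G^\perp F\|_F$. An *arrangement* is a set of $R$ distinct $L$-dimensional subspaces. A Gaussian matrix has independent standard normal entries. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $N$, $\sigma$ or $K$.

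## II. Preliminaries

This section introduces the polynomials used to tell subspaces apart, and explains how to estimate a polynomial from a noisy matrix.

### A. Flag Forms

A *leading minor* of size $i$ is a minor formed from any $i$ rows and the first $i$ columns of a matrix.

**Definition 1.** A *flag form* of type $(\tau_1,\dots,\tau_L)$ is a linear combination of products of leading minors of $t\in\mathbb R^{N\times L}$, where each product has exactly $2\tau_i$ minors of size $i$. Its *order* and *width* are
$$s=\sum_i i\tau_i,\qquad u=\sum_i\tau_i .$$

A flag form is homogeneous of degree $2s$, and $s\le Lu$. A statement holds *on* a subspace $G$ if it concerns the matrices $t$ whose columns lie in $G$. We use two classical facts.

**Fact 1** ([13, §5.6], [14]). Polynomials of bounded degree on $\mathbb R^{p\times M}$ form a completely reducible representation of $GL_M$, acting by right multiplication. The polynomials that are unchanged whenever a multiple of a column is added to a later column form the algebra generated by the leading minors.

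**Fact 2** (Rado [15]). Subspaces $W_1,\dots,W_p$ contain linearly independent vectors $w_i\in W_i$ if and only if $\dim\sum_{i\in J}W_i\ge|J|$ for all $J\subseteq[p]$.

For subspaces $A_1,\dots,A_p$ with $p\le L$, and independent Gaussian vectors $\omega_i$, define
$$D_{A_1,\dots,A_p}(t)=\mathbb E\Big(\det\big[\omega_i^\top P_{A_i}^\perp t_l\big]_{i,l\le p}\Big)^2 .$$
By the Cauchy–Binet formula, this is a nonnegative flag form of order $p$ and width one. On an $L$-dimensional subspace $G$, the functionals $\omega^\top P_{A_i}^\perp$ are exactly those that vanish on $G\cap A_i$. Fact 2 therefore gives
$$D_{A_1,\dots,A_p}\not\equiv0\text{ on }G\iff \dim\Big(G\cap\bigcap_{i\in J}A_i\Big)\le L-|J|\ \text{ for all nonempty }J\subseteq[p].\tag{1}$$

### B. Unbiased Estimation of Polynomials

For a real polynomial $g$ on $\mathbb R^{N\times M}$, put $\hat g(X)=\mathbb E\,g(X+\mathrm i\sigma E')$, where the expectation is over a Gaussian matrix $E'$. This is again a real polynomial.

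**Lemma 1.** Let $X=\bar X+\sigma E$, with $\|\bar X\|\le\kappa$ and $E$ Gaussian. Then $\mathbb E\hat g(X)=g(\bar X)$. If $T$ is a subspace and $g$ is a product of $2p$ entries of $T^\top X$ and $p'$ entries of $X^\top P_T^\perp X$, then
$$\mathbb E\,\hat g(X)^2\le C(p,p',\kappa)\,a^pb^{p'} .$$

*Proof.* The entries of $\zeta=E+\mathrm iE'$ are independent and invariant under rotations of the complex plane. Every nonconstant monomial in them has mean zero, which proves the first claim.

By Jensen's inequality, $\mathbb E\hat g(X)^2\le\mathbb E|g(\bar X+\sigma\zeta)|^2$. In every fixed $L^r$ norm, an entry of $T^\top(\bar X+\sigma\zeta)$ is $O(1+\sigma)=O(a^{1/4})$. An entry of $\zeta^\top P_T^\perp\zeta$ is a sum of at most $N$ independent centered terms, even on the diagonal. Hence an entry of $(\bar X+\sigma\zeta)^\top P_T^\perp(\bar X+\sigma\zeta)$ is $O(1+\sigma+\sigma^2\sqrt N)=O(b^{1/2})$. Hölder's inequality completes the proof. ∎

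## III. Theory

We state the model and the main results, and then prove the lower bounds. The upper bounds are proved in Section IV.

### A. Generative Model

Let $\mathcal G=\{G_1,\dots,G_R\}$ be an arrangement, let $\mathbb I_1,\dots,\mathbb I_R$ partition $[K]$, and put $M=L+m$. Following [1], we observe
$$X_k=\bar X_k+\sigma E_k,\qquad \bar X_k=[\,G_r\ \ H_k\,]\,Q_k\in\mathbb R^{N\times M},\qquad k\in\mathbb I_r .\tag{2}$$
The columns of $[G_r\ H_k]$ are orthonormal, and the $E_k$ are independent Gaussian matrices. The arrangement, the partition, and all $H_k$ and $Q_k$ are deterministic and unknown. An instance is *admissible* if:

- **(A1)** the singular values of every $Q_k$ lie in $[1,\kappa]$;
- **(A2)** $|\mathbb I_r|\ge wK$ for every $r$;
- **(A3)** $\big\||\mathbb I_r|^{-1}\sum_{k\in\mathbb I_r}H_kH_k^\top\big\|\le\eta$ for every $r$.

Throughout, $R\ge2$, $L\ge1$, $m\ge1$, $\kappa\ge1$, $0<w<1/R$ and $0<\eta\le1/(4RL)$ are fixed. These parameters and $\sigma>0$ are known. Taking traces in (A3) shows that $N\ge4RL$.

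Condition (A3) is a cluster-wise version of the misalignment condition in [3]. Some such condition is needed even without noise. For orthonormal vectors $g_1,\dots,g_R,g_1',\dots,g_R'$, the $R^2$ views $[g_r\ g'_{r'}]$ satisfy (A3) with $\eta=1/R$ for two different arrangements.

### B. Problem Formulations and Main Results

We begin with testing. Let $K_{\rm test}(\mathcal G,\mathcal G')$ be the least positive integer such that, for every $K$ at least this large, some test names the correct arrangement with probability at least $2/3$ on every admissible instance of either one. Tests and estimators may be randomized.

**Definition 2.** A *separator* of $\mathcal G$ and $\mathcal G'$ is a flag form that is nonnegative on every member of $\mathcal G$, nonpositive on every member of $\mathcal G'$, and not identically zero on at least one of these subspaces.

Distinct arrangements always have the separator $\prod_rD_{G'_r}$.

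**Theorem 1.** Fix arrangements $\mathcal G\ne\mathcal G'$, and regard their joint span as a subspace of $\mathbb R^N$. Let
$$d=\min\{s+mu:\ \text{some separator has order }s\text{ and width }u\}.$$
Every separator gives $K_{\rm test}\lesssim a^sb^{mu}$. If $\kappa$, $N$ and $1/w$ exceed constants depending only on $\mathcal G,\mathcal G',m,\eta$, then $K_{\rm test}\gtrsim a^d$. In that case, for each fixed $N$, $K_{\rm test}$ is of order $(1+\sigma^4)^d$. The implied constants may depend on the two arrangements and the separator.

Whether a form is a separator does not depend on $m$. The interference enters only through the charge $mu$.

For estimation, fix $0<\Delta\le\sin(\pi/R)$ and $0<\varepsilon\le1/(4R)$. We consider two kinds of classes.

- For $1\le j\le L$, the class $\mathcal A_j$ contains the arrangements in which every pair has at least $j$ principal angles with sine at least $\Delta$. Two members then share at most $L-j$ dimensions.
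- The class $\mathcal A_{\rm ind}$ contains the arrangements for which $[G_1\cdots G_R]$ has smallest singular value at least $\Delta$.

In either class, distinct members are at distance at least $\Delta$. An estimate *succeeds* if, after relabeling, each of its $R$ subspaces is within distance $\varepsilon$ of the true one. Let $K^*(\mathcal A)$ be the least positive integer such that, for every $K$ at least this large, some estimator succeeds with probability at least $2/3$ on all admissible instances with $\mathcal G\in\mathcal A$.

In the following theorems, $\kappa_0$ and $N_0$ depend only on $R$, $M$ and $\eta$.

**Theorem 2.** For every $1\le j\le L$,
$$K^*(\mathcal A_j)\lesssim N\sigma^2(1+\sigma^2)+a^Rb^{m\lceil R/j\rceil}.\tag{3}$$
Suppose that $\kappa\ge\kappa_0$ and $N\ge N_0$.

1. If $j$ divides $R$ and $j\le m$, and in particular if $j=1$, then (3) holds with $\asymp$.
2. In all cases $K^*(\mathcal A_j)\gtrsim N\sigma^2(1+\sigma^2)+a^{R+m\lceil R/j\rceil}$. Hence (3) is sharp for each fixed $N$.

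**Theorem 3.** Let $u=2$ if $L=1$, and $u=1$ if $L\ge2$. Then
$$K^*(\mathcal A_{\rm ind})\lesssim N\sigma^2(1+\sigma^2)+a^2b^{mu}.$$
This holds with $\asymp$ when $\kappa\ge\kappa_0$ and $N\ge N_0$.

### C. Separators and Matching Moments

We first show that, in the absence of a cheap separator, interference can make two arrangements produce the same low-degree moments.

Let $S\subseteq\mathbb R^n$ have dimension $L$. A *frame for $S$* is an $(n+m)\times M$ matrix $\binom ZY$ of full column rank, whose lower block $Y\in\mathbb R^{m\times M}$ has rank $m$, and which satisfies $Z\ker Y=S$. Its column space meets $\mathbb R^n\oplus0$ exactly in $S$. Multiplying on the right by an invertible matrix gives another frame for $S$. The next lemma also allows $m=0$ and $R=1$.

**Lemma 2.** Suppose that every separator of two arrangements $\mathcal G,\mathcal G'$ in $\mathbb R^n$ has $s+mu\ge d$. Then there are finitely supported random frames for members of $\mathcal G$ and of $\mathcal G'$, respectively, whose moments of degree less than $2d$ agree. Every member has positive probability.

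*Proof.* Let $\phi(X)$ list the monomials of degree less than $2d$, including the constant. Consider the finite sums
$$\sum_i\alpha_i\phi(X_i)-\sum_i\alpha_i'\phi(X_i'),\qquad\alpha_i,\alpha_i'>0,$$
where the $X_i$ are frames for members of $\mathcal G$, the $X_i'$ are frames for members of $\mathcal G'$, and every member occurs. They form a convex set. If it contains zero, normalizing the coefficients proves the lemma.

Otherwise, some linear functional is nonnegative on this set and not identically zero on it [16, Thm. 11.3]. Letting one coefficient dominate, we obtain a polynomial $g$ of degree less than $2d$ with the following property:

(∗) $g\ge0$ on frames for $\mathcal G$, $g\le0$ on frames for $\mathcal G'$, and $g\ne0$ on at least one of these frames.

Let $\mathcal X$ be the set of all these frames. Suppose that $Q(z)$ is a polynomial family of matrices, invertible for $z>0$. Expand $g(XQ(z))$ in powers of $z$, and take the highest coefficient that does not vanish on $\mathcal X$. It again satisfies (∗), as we see by letting $z\to\infty$.

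Applying this to the scaling of each column, we may assume that $g$ is homogeneous of some degree $d_i$ in column $i$. Among all such polynomials, choose one with $(d_1,\dots,d_M)$ lexicographically largest. Every $d_i$ is even, since changing the sign of a column preserves frames.

Now add $z$ times column $i$ to column $l>i$. In the coefficient of $z^p$, the degree $d_i$ increases by $p$ and $d_l$ decreases by $p$. By maximality, all coefficients with $p>0$ vanish on $\mathcal X$. Thus $g$ is invariant under these column operations on $\mathcal X$.

By Fact 1, the polynomials vanishing on $\mathcal X$ have a $GL_M$-invariant complement. Replace $g$ by its component in that complement. This preserves its values on $\mathcal X$ and its column degrees, and makes it invariant everywhere. By Fact 1 again, $g$ is a combination of products of leading minors, each with $d_i-d_{i+1}$ minors of size $i$, where $d_{M+1}=0$. In particular $d_1\ge\dots\ge d_M$.

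Choose a frame at which $g\ne0$. After a generic right multiplication, its first $m$ columns $H$ have an invertible lower block. Subtracting multiples of these columns from the others brings it to the form $[H\ \ t^0]$, where $t^0$ is a basis of its subspace, padded with zeros. Define
$$f(t)=g([H\ \ t]).$$
Then $f(t^0)\neq0$. For any basis $t$ of any member of either arrangement, $[H\ \ t]$ is a frame for that member. Hence $f$ has the signs required of a separator.

The leading minors of $[H\ \ t]$ of size at most $m$ are constants. Those of size $m+i$ are linear in the leading minors of $t$ of size $i$. So $f$ is a flag form with $2s=\sum_{i>m}d_i$ and $2u=d_{m+1}$. It is a separator with
$$2(s+mu)=\sum_{i>m}d_i+m\,d_{m+1}\le\sum_id_i<2d,$$
a contradiction. ∎

We apply the lemma to a rotating family. On $\mathbb R^{2j}$ put
$$O_\theta=\begin{pmatrix}\cos\theta\,I_j&-\sin\theta\,I_j\\ \sin\theta\,I_j&\cos\theta\,I_j\end{pmatrix},\qquad S_\theta=O_\theta(\mathbb R^j\oplus0).$$
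When applied to a taller matrix, $O_\theta$ leaves the remaining rows unchanged. All $j$ principal angles between $S_\theta$ and $S_{\theta'}$ have sine $|\sin(\theta-\theta')|$. Write $\mathcal S_{\rho,\theta}=\{S_{\theta+\pi r/\rho}:r\in[\rho]\}$.

**Lemma 3.** For integers $\rho\ge1$ and $\mu\ge0$, there is a finitely supported random $(2j+\mu)\times(j+\mu)$ frame $B$ for a uniformly distributed member of $\mathcal S_{\rho,0}$ with two properties. Its law is invariant under $O_{\pi/\rho}$. The matrices $B$ and $O_{\pi/(2\rho)}B$ have the same moments of degree less than $2\rho+2\mu\lceil\rho/j\rceil$.

*Proof.* Let $f$ separate $\mathcal S_{\rho,0}$ and $\mathcal S_{\rho,\pi/(2\rho)}$, and let $t$ have columns in $S_0$. The function $\theta\mapsto f(O_\theta t)$ is a trigonometric polynomial of degree at most $2s$. If $s<\rho$, it has the same average over any grid of $2\rho$ equally spaced angles. It is nonnegative on the grid through $0$ and nonpositive on the grid through $\pi/(2\rho)$, so it vanishes on both. This cannot hold for all $t$. Hence $s\ge\rho$, and $s\le ju$ gives $u\ge\lceil\rho/j\rceil$.

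Lemma 2 now supplies frames $B_0,B_1$ for the two arrangements, with matching moments in the stated range. Multiply each by a uniformly random power of $O_{\pi/\rho}$, which preserves the matching. Put $O=O_{\pi/(2\rho)}$, and let $B$ be $B_0$ or $O^{-1}B_1$ with equal probability. Then $OB$ is an equal mixture of $OB_0$ and $B_1$. The moments of $B_0$ match those of $B_1$. The moments of $O^{-1}B_1$ match those of $O^{-1}B_0$, which has the law of $OB_0$. ∎

To capture the dependence on $N$, we need a high degree in each block of the frame separately. As in secret sharing, we split the angle of the subspace into two uniformly distributed parts and store one in each block.

**Lemma 4.** Let $m\ge j$, $\rho\ge1$ and $\ell=\rho+(m-j)\lceil\rho/j\rceil$. For each $\theta\in\{0,\pi/(2\rho)\}$ there is a random $(2j+m)\times(j+m)$ frame $\binom ZY$ for a uniformly distributed member of $\mathcal S_{\rho,\theta}$, supported on a compact set of frames. A monomial has the same mean for both values of $\theta$ if its degree in $Z$ is less than $2\rho$, or if its degree in $Y$ is less than $2\ell$.

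*Proof.* Take $B$ from Lemma 3 with $\mu=m-j$. It has size $(j+m)\times m$. Let $\varphi$ be an independent uniform angle, and put
$$\psi=\theta-\varphi-\pi/2,\qquad Z=[\,O_\varphi\ \ 0\,]\in\mathbb R^{2j\times(j+m)},\qquad Y=(O_\psi B)^\top .$$
Suppose that $B$ is a frame for $S_\alpha$. Then $Y$ has rank $m$, and its $j$-dimensional kernel is orthogonal to $S_{\alpha+\psi}$. The last $m-j$ rows of $B$ are independent, so this kernel projects injectively onto the first $2j$ coordinates. Its image must be $S_{\alpha+\psi+\pi/2}$. Thus $\binom ZY$ has full column rank and is a frame for $S_{\alpha+\theta}$.

Consider $\mathbb E f(Z)h(Y)$ for monomials $f,h$. If $\deg h<2\ell$, condition on $\varphi$ and apply Lemma 3. If $\deg f<2\rho$, use $\psi$ as the uniform variable instead. The mean is then a trigonometric polynomial in $\theta$ of degree less than $2\rho$. By the invariance of $B$ it has period $\pi/\rho$, so it is constant. ∎

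### D. From Matching Moments to the Number of Views

**Lemma 5.** Consider two random frames $\binom ZY$ and $\binom{Z'}{Y'}$ for members of $\mathcal G$ and $\mathcal G'$, supported on compact sets of frames. Suppose that every member has probability greater than $w$. Let $\kappa$ and $N$ exceed constants that depend only on these laws and on $\eta$.

1. If their moments of degree less than $2d$ agree, then $K_{\rm test}\gtrsim a^d$.
2. If $\ell\ge1$ and their moments agree whenever the degree in $Z$ is less than $2s$ or the degree in $Y$ is less than $2\ell$, then $K_{\rm test}\gtrsim a^sb^\ell$.

*Proof.* *Step 1: admissible instances.* Rescaling either block, in the same way for both laws, preserves the hypotheses. If $\binom ZY$ is a frame for $S$, the column space of $\binom Z{\lambda Y}$ is the sum of $S$ and the column space of $\binom{\lambda^{-1}ZY^+}{I_m}$, where $Y^+$ is the pseudoinverse. As $\lambda\to\infty$, it tends to $S\oplus\mathbb R^m$ uniformly on the supports. We may therefore assume that the projector onto its part orthogonal to $S$ is within $\eta/4$ of the projector onto the last $m$ coordinates. After an overall rescaling, all singular values lie in $[1,\kappa]$, provided $\kappa$ is large enough.

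Put $N'=\lfloor N/(2m)\rfloor$. Let $\Xi\in\mathbb R^{mN'\times m}$ have its $i$th column supported on the $i$th block of $N'$ rows, with independent uniform entries $\pm1/\sqrt{N'}$. Then $\Xi^\top\Xi=I$ and $\mathbb E\,\Xi\Xi^\top=I/N'$.

Draw the clean views independently as $\binom Z{\Xi Y}$, padded with zero rows. Conditionally on the label,
$$\|\mathbb EH_kH_k^\top\|\le\eta/4+1/N'\le\eta/2 .$$
The average in (A3) has mean squared Frobenius deviation at most $m/|\mathbb I_r|$. By Chebyshev's inequality, the instance is admissible with probability at least $0.99$ once $K\ge K_0$, where $K_0$ does not depend on $N$ or $\sigma$.

Let $\mathbb P,\mathbb P'$ be the two laws of a noisy view, and take $K=\max(K_{\rm test},K_0)$. Some test is correct with probability at least $0.66$ under both product laws. Pinsker's inequality gives $K\chi^2(\mathbb P'\|\mathbb P)\ge0.2$. Hence $K_{\rm test}\gtrsim1/\chi^2(\mathbb P'\|\mathbb P)$.

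*Step 2: $\sigma\ge1$.* Let $\Lambda,\Lambda'$ be the likelihood ratios against pure noise, and take norms under pure noise. By Cauchy–Schwarz,
$$\chi^2(\mathbb P'\|\mathbb P)\le\|\Lambda'-\Lambda\|_4^2\,\|\Lambda^{-1}\|_2 .$$

By Jensen's inequality, it suffices to bound the last factor for fixed $Z,Y$, averaging only over $\Xi$. Let $y_i$ be the rows of $Y$, let $\alpha_i^2=\|y_i\|^2/(N'\sigma^2)$, and let $z$ be standard normal. Using $\cosh^{-2}x\le1-x^2+x^4$, we get
$$\mathbb E\Lambda_{Z,Y}^{-2}=e^{3\|Z\|_F^2/\sigma^2}\prod_i\Big(e^{\alpha_i^2}\,\mathbb E\cosh^{-2}(\alpha_iz)\Big)^{N'}\le\exp\Big(\frac{3\|Z\|_F^2}{\sigma^2}+\sum_i\frac{3\|y_i\|^4}{N'\sigma^4}\Big)\lesssim1 .$$

Gaussian hypercontractivity [17] states that the Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$. This operator maps the likelihood ratio of the mean $\sqrt3\,\bar X$ to that of $\bar X$. Let $\nu$ be the difference between the two laws of the frame. Then
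$$\|\Lambda'-\Lambda\|_4^2\le\iint e^{3\langle Z,\tilde Z\rangle/\sigma^2}\prod_{i=1}^m\cosh^{N'}\!\Big(\frac{3\langle y_i,\tilde y_i\rangle}{N'\sigma^2}\Big)\,d\nu(Z,Y)\,d\nu(\tilde Z,\tilde Y).$$
The Taylor coefficients of $\cosh^{N'}(x/N')$ are nonnegative and at most those of $e^{x^2/(2N')}$. The part of the integrand of degree $p$ in $Z$ and $2p'$ in $Y$ therefore contributes at most
$$4\,\frac{(C/\sigma^2)^p}{p!}\,\frac{(C/(N'\sigma^4))^{p'}}{p'!}.$$
It contributes zero if the moments of those degrees agree. Summing gives $\chi^2\lesssim\sigma^{-4d}$ in case 1, and $\chi^2\lesssim\sigma^{-4s}(N'\sigma^4)^{-\ell}$ in case 2.

*Step 3: $\sigma<1$.* Now $a\le2$, so case 1 is trivial. Case 2 is also trivial if $N'\sigma^4<1$, because $b$ is then bounded.

In the remaining case, $Z$ and $Z'$ are bounded and have the same moments, hence the same law. Since polynomials are dense, the conditional moments of the lower block of degree less than $2\ell$ also agree almost surely. Revealing the upper block exactly can only increase $\chi^2$. Apply Step 2 conditionally on that block, with its factors omitted. This uses only $N'\sigma^4\ge1$, and gives $\chi^2\lesssim(N'\sigma^4)^{-\ell}$. ∎

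### E. Proofs of the Lower Bounds

*Theorem 1.* Combine Lemma 2 with Lemma 5(1), taking $w$ below the smallest probability of a member.

For the other theorems, note that $K^*(\mathcal A)\ge K_{\rm test}(\mathcal G,\mathcal G')$ if both arrangements lie in $\mathcal A$ and some member of $\mathcal G$ is farther than $2\varepsilon$ from every member of $\mathcal G'$. In each pair below this distance is at least $\sin(\pi/(2R))\ge1/R$.

*Theorem 2, second terms.* Start with $\mathcal S_{R,0}$ and $\mathcal S_{R,\pi/(2R)}$, and add the same $L-j$ new coordinate directions to every member. Both arrangements lie in $\mathcal A_j$. On frames, this replaces $Z$ by the block diagonal matrix $Z\oplus I_{L-j}$ and $Y$ by $[Y\ \ 0]$, which preserves the moment conditions.

Lemma 3 with $(\rho,\mu)=(R,m)$ and Lemma 5(1) give $K^*\gtrsim a^{R+m\lceil R/j\rceil}$. If $j\le m$, Lemma 4 with $\rho=R$ and Lemma 5(2) give
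$$K^*\gtrsim a^Rb^{R+(m-j)\lceil R/j\rceil}.$$
When $j$ divides $R$, the exponent of $b$ equals $mR/j$.

*Theorem 3, second term.* Give each cluster probability $1/R$. For $r\ge3$, let $G_r$ occupy its own coordinates, and use the frame $G_r\oplus I_m$ under both hypotheses. Only the first two clusters will differ, and the members of each arrangement will be mutually orthogonal.

If $L=1$, use Lemma 4 with $j=1$ and $\rho=2$ for these two clusters. Then $\ell=2m$, and Lemma 5(2) gives $K^*\gtrsim a^2b^{2m}$.

If $L\ge2$, use Lemma 4 with $j=\rho=1$, so that $\ell=m$. This gives frames for the lines $S_0$ and $S_{\pi/2}$. Let $C_1,C_2$ be bases of two further disjoint coordinate subspaces of dimension $L-1$. In cluster $r\in\{1,2\}$, replace $Z$ by $Z\oplus(\pm C_r)$, with an independent random sign, and replace $Y$ by $[Y\ \ 0]$. The first hypothesis pairs $C_1$ with $S_0$ and $C_2$ with $S_{\pi/2}$. The second exchanges the lines.

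For a monomial $f(Z)h(Y)g(\pm C_r)$, the difference between its two means is
$$\frac1R\Big(\mathbb E_{0}[fh]-\mathbb E_{\pi/2}[fh]\Big)\Big(\mathbb Eg(\pm C_1)-\mathbb Eg(\pm C_2)\Big).$$
This vanishes unless $\deg f\ge2$, $\deg g\ge2$ and $\deg h\ge2m$. Lemma 5(2) gives $K^*\gtrsim a^2b^m$.

*The term $N\sigma^2(1+\sigma^2)$.* Take mutually orthogonal coordinate subspaces. Replace the first basis vector of $G_1$ by a unit vector $v$ in $\lfloor N/4\rfloor$ unused coordinates. The arrangement belongs to all our classes. Choose $v$ uniformly from $e^{cN}$ vectors whose pairwise inner products are at most $1/2$ in absolute value. A successful estimate determines $v$.

Use views $[G_r\ \ \Xi]$ with uniform labels and a random sign on the first column. They are admissible with probability at least $0.99$ for $K\ge K_0$, as in Lemma 5. The only part of a view that depends on $v$ is $\pm v+\sigma e$, with $e$ Gaussian. Its Kullback–Leibler divergence from pure noise is at most
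$$\log(1+\chi^2)=\log\cosh(\sigma^{-2})\le\frac2{\sigma^2(1+\sigma^2)} .$$
Fano's inequality gives $K^*\gtrsim N\sigma^2(1+\sigma^2)$. ∎

## IV. Methods

We now turn a flag form into a statistic that cancels the interference of each view. We use it first for testing and then for estimation.

### A. Canceling the Interference

Let $f$ be a flag form of order $s$ and width $u\ge1$. Take $Z\in\mathbb R^{N\times M}$ and $W\in\mathbb R^{m\times M}$. Replace each minor in $f$, on a row set $I$, by the leading minor of $\binom WZ$ that uses all rows of $W$ and the rows $I$ of $Z$. Call the result $f^\sharp(Z,W)$. It has degree $2s$ in $Z$ and degree $2mu$ in $W$.

Split $W=[W_0\ W_1]$ and $Z=[Z_0\ Z_1]$ after column $m$. If $W_0$ is invertible, Schur's determinant formula gives
$$f^\sharp(Z,W)=(\det W_0)^{2u}f(t),\qquad t=Z_1-Z_0W_0^{-1}W_1,\qquad\operatorname{col}(t)=Z\ker W.\tag{4}$$
For subspaces $V\subseteq T$, define the *lift*
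$$\mathcal L_{T,V}f(X)=\mathbb E\,f^\sharp\big(P_TXQ,\ \Omega P_V^\perp XQ\big),\tag{5}$$
where $Q\in\mathbb R^{M\times M}$ and $\Omega\in\mathbb R^{m\times N}$ are independent Gaussian matrices.

**Lemma 6.** Let $X$ have full column rank, and let $G\subseteq T\cap\operatorname{col}(X)$ have dimension $L$.

1. If $G\subseteq V$ and $f$ is nonnegative, nonpositive or zero on $G$, then the integrand in (5) has the same property.
2. If $\operatorname{col}(X)\cap(V+G)=G$ and $f\not\equiv0$ on $G$, then the integrand is a nonzero polynomial in $(Q,\Omega)$.

*Proof.* In the first case $P_V^\perp X$ has rank at most $m$. If its rank is smaller, all the minors vanish. Otherwise $Q$ and $W_0$ are almost surely invertible. The $L$-dimensional space $\ker W$ is then the preimage of $G$ under $XQ$. Hence $Z\ker W=G$, and (4) applies.

In the second case, choose a basis $t$ of $G$ with $f(t)\ne0$, and choose $Q$ with $XQ=[H\ \ t]$ of full rank. The matrix $P_{V+G}^\perp H$ has rank $m$. So some $\Omega$ with rows orthogonal to $V+G$ makes $W_0=\Omega H$ invertible and $W_1=0$. By (4), the integrand equals $(\det W_0)^{2u}f(t)\ne0$. ∎

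We record two further properties.

*Variance.* The rows of $\Omega P_V^\perp X$ are Gaussian with covariance
$$X^\top P_V^\perp X=X^\top P_T^\perp X+X^\top(P_T-P_V)X .$$
Hence the lift is a combination of monomials of degree $i\le mu$ in $X^\top P_T^\perp X$ and degree $2(s+mu-i)$ in $T^\top X$. For each such monomial $g$, Lemma 1 and $a\le b$ give
$$\mathbb E\Big(\frac1K\sum_k\hat g(X_k)-\frac1K\sum_kg(\bar X_k)\Big)^2\lesssim\frac{a^sb^{mu}}K .\tag{6}$$
The number of monomials is bounded in terms of $\dim T$ and the fixed parameters.

*Good views.* Call a clean view $[G\ \ H]Q$ *good for $V$* if it satisfies (A1) and
$$\|H^\top v\|^2\le\tfrac34\|v\|^2\qquad\text{for all }v\in V+G .$$
This condition is preserved under limits, and it implies the intersection condition in Lemma 6(2). Suppose that $\dim(V+G_r)\le2RL$. By (A3), the average of $\|H_k^\top P_{V+G_r}\|_F^2$ over cluster $r$ is at most $1/2$. By Markov's inequality and (A2), that cluster has at least $wK/3$ good views.

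*Proof of the upper bound in Theorem 1.* Let $T=V$ be the span of both arrangements, and let $f$ be a separator. By Lemma 6(1), the average of $\mathcal L_{T,V}f(\bar X_k)$ is nonnegative under $\mathcal G$ and nonpositive under $\mathcal G'$.

Choose a member $G$ on which $f\not\equiv0$. By both parts of Lemma 6, the lift is nonzero at every good view of $G$. It depends only on $(T^\top X,X^\top P_T^\perp X)$, so we may take the ambient dimension to be $\dim T+M$. Compactness then bounds its absolute value below by a constant $c_0>0$ independent of $N$.

The possible averages under the two hypotheses are therefore separated by $wc_0/3$. By (6) and Chebyshev's inequality, thresholding the unbiased estimate is correct with probability at least $2/3$ once $K\ge Ca^sb^{mu}$. The statement for fixed $N$ follows from $b\le Na$. ∎

### B. Proposed Estimator

Let $\mathcal A'$ be the class under consideration, with $\Delta$ replaced by $\Delta/2$. For each $\mathcal F=\{F_1,\dots,F_R\}\in\mathcal A'$ we construct a nonnegative flag form $f_{\mathcal F}$ such that, for every $L$-dimensional $G$,
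$$f_{\mathcal F}\equiv0\text{ on }G\iff G\in\mathcal F.\tag{7}$$

For $\mathcal A_j$, split $[R]$ into $\lceil R/j\rceil$ groups of size at most $j$, and put
$$f_{\mathcal F}=\prod_{\text{groups }J}D_{(F_r)_{r\in J}},\qquad(s,u)=(R,\lceil R/j\rceil).$$
If $G\in\mathcal F$, one factor vanishes on $G$. If $G\notin\mathcal F$, every factor satisfies (1): a single $F_r$ meets $G$ in dimension at most $L-1$, and two or more members meet each other in dimension at most $L-j$. A product of nonzero polynomials is nonzero, so (7) holds. This is where small overlap helps, since one determinant handles $j$ clusters.

For $\mathcal A_{\rm ind}$, write $F_{-r}=\sum_{r'\ne r}F_{r'}$, and put
$$f_{\mathcal F}=\sum_rD_{F_r,F_{-r}}\quad(L\ge2),\qquad f_{\mathcal F}=\sum_rD_{F_r}D_{F_{-r}}\quad(L=1).$$
Here $(s,u)$ is $(2,1)$ and $(2,2)$, respectively. Every term vanishes on every member of $\mathcal F$. Suppose that $G\notin\mathcal F$. Since $\bigcap_rF_{-r}=0$, some $r$ has $G\not\subseteq F_{-r}$. As $F_r\cap F_{-r}=0$, criterion (1) shows that term $r$ is nonzero on $G$. This proves (7).

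The estimator uses a constant $q\ge RL$, chosen in the proof.

**Algorithm 1.**

1. Draw fresh Gaussian matrices $E_k'$, and form $X_k^\pm=X_k\pm\sigma E_k'$. These are two independent copies of the data at noise level $\sqrt2\sigma$.
2. Let $T$ be spanned by the top $\min(q,N)$ eigenvectors of $\sum_kX_k^+(X_k^+)^\top$.
3. Apply Lemma 1 to the $X_k^-$, at noise level $\sqrt2\sigma$, to obtain an unbiased estimate $\hat J$ of
$$J(\mathcal F,V)=\frac1K\sum_k\mathcal L_{T,V}f_{\mathcal F}(\bar X_k).$$
4. Minimize $\hat J$ over the $RL$-dimensional subspaces $V\subseteq T$ and the arrangements $\mathcal F\in\mathcal A'$ contained in $V$. Return the minimizing arrangement.

Step 2 is one eigendecomposition. The number of variables and the degree of the objective in Step 4 are bounded independently of $N$, $K$ and $\sigma$.

**Lemma 7.** Let $(\mathcal F,V)$ be feasible in Step 4. There are constants $C_1,c_0,\beta_0>0$, independent of $N$, $q$, $T$, $\mathcal F$ and $V$, with the following properties.

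1. The lift $\mathcal L_{T,V}f_{\mathcal F}$ is nonnegative, and it is $C_1$-Lipschitz on $\{\|X\|\le2\kappa\}$.
2. It is at least $c_0$ at every view $[G\ \ H]Q$ that is good for $V$ and satisfies $\|P_T^\perp G\|\le\beta_0$ and $\min_r\operatorname{dist}(G,F_r)\ge\varepsilon$.

*Proof.* Nonnegativity follows from (4) and continuity. Taking the Gaussian expectations shows that the lift is a fixed polynomial in the $M\times M$ matrices $X^\top P_V^\perp X$ and $X^\top(P_T-P_A)X$, where $A$ ranges over the subspaces used in $f_{\mathcal F}$. This proves the Lipschitz bound.

For the second claim, replace $T$ by $V+\operatorname{col}(P_TX)$. Replace the ambient space by the sum of this space and $\operatorname{col}(P_T^\perp X)$. Neither the hypotheses nor the value of the lift changes, and the dimension is now at most $RL+2M$.

If no suitable $c_0,\beta_0$ existed, compactness would give a limiting configuration with $G\subseteq T$, $G\notin\mathcal F$, a good view, and lift zero. By (7) and Lemma 6(2), its integrand is a nonzero nonnegative polynomial. Its expectation is then positive, a contradiction. ∎

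*Proof of the upper bounds in Theorems 2 and 3.* By decreasing $\varepsilon$, we may assume that $\varepsilon<\Delta/2$. Fix a small constant $\beta\le\beta_0$.

We first show that $T$ nearly contains every $G_r$. Put
$$\Sigma=\frac1K\sum_k\bar X_k\bar X_k^\top,\qquad\hat\Sigma=\frac1K\sum_kX_k^+(X_k^+)^\top-2M\sigma^2I .$$
Conditions (A1) and (A2) give $\Sigma\succeq wP_{G_r}$ and $\operatorname{tr}\Sigma\le M\kappa^2$. Bound the cross terms between signal and noise in Frobenius norm. For the remaining term, use the fact that the sample covariance of $p$ Gaussian vectors in $\mathbb R^N$ has expected operator error $O(\sqrt{N/p}+N/p)$ [18, Ch. 4]. This gives
$$\mathbb E\|\hat\Sigma-\Sigma\|\lesssim(\sigma+\sigma^2)\sqrt{N/K}+\sigma^2N/K .$$
By Weyl's inequality,
$$w\|P_T^\perp G_r\|^2\le\|P_T^\perp\Sigma P_T^\perp\|\le M\kappa^2/q+2\|\hat\Sigma-\Sigma\| .$$
Take $q\ge2M\kappa^2/(w\beta^2)$ and $K\ge CN\sigma^2(1+\sigma^2)$. Then, with probability at least $5/6$, we have $\|P_T^\perp G_r\|\le\beta$ for every $r$. Condition on such a $T$.

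Next we exhibit a feasible point with small $J$. For small $\beta$, the subspaces $F_r^*=P_TG_r$ form an arrangement $\mathcal F^*\in\mathcal A'$. Choose a feasible $V^*$ containing them. For $k\in\mathbb I_r$, the matrix $\bar X_k-P_T^\perp P_{G_r}\bar X_k$ is within $\kappa\beta$ of $\bar X_k$. It has full rank, and its column space contains $F_r^*$. By Lemma 6(1) the lift vanishes there. Lemma 7(1) gives
$$J(\mathcal F^*,V^*)\le C_1\kappa\beta\le wc_0/12$$
for small $\beta$. The choice of $\beta$ does not depend on $q$.

The coefficients of the monomials in (6) are bounded uniformly over the feasible set. Hence, for $K\ge Ca^sb^{mu}$, we have $\sup|\hat J-J|\le wc_0/12$ with probability at least $5/6$. The minimizer then satisfies
$$J(\hat{\mathcal F},\hat V)\le wc_0/4 .$$

Suppose that some $G_r$ were at distance at least $\varepsilon$ from every member of $\hat{\mathcal F}$. Its cluster has at least $wK/3$ views that are good for $\hat V$. Lemma 7 would give $J(\hat{\mathcal F},\hat V)\ge wc_0/3$, a contradiction. So every $G_r$ is within $\varepsilon$ of a member of $\hat{\mathcal F}$. Since $2\varepsilon<\Delta$, these members are distinct. Substituting the values of $(s,u)$ proves both theorems. ∎

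### C. Comparison with the Least-Squares Fit

When each view is assigned to exactly one cluster, the basic formulation of [1] is
$$\min_{F_1,\dots,F_R}\ \sum_k\min_r\big\|P_{\operatorname{col}(X_k)}-P_{F_r}\big\|_F^2 ,\tag{8}$$
over $L$-dimensional subspaces. It has an error floor, as do the spectral estimators of [3], [4].

**Proposition 1.** There is a constant $C_0$, depending only on $R,M,\eta$, with the following property. Let $\kappa,N\ge C_0$ and $C_0/N\le\sigma^2\le1$. There are independent, identically distributed clean views with mutually orthogonal $G_r$ such that, almost surely for all large $K$, the instance is admissible and no minimizer of (8) estimates all the subspaces within $\sqrt\eta/10$.

*Proof.* Take orthogonal coordinate subspaces $G_r$, a further coordinate vector $v$, and the columns $\xi_i$ of $\Xi$ on other coordinates. With uniform labels, put
$$\bar X=[\,G_r\ \ \gamma h\ \ \xi_2\cdots\xi_m\,],\qquad h=\sqrt{\eta/2}\,v+\sqrt{1-\eta/2}\,\xi_1,$$
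where $\gamma\le C_0$ is a large constant. The law of large numbers gives admissibility for large $K$.

Problem (8) maximizes the empirical version of
$$\Psi(\mathcal F)=N\sigma^2\,\mathbb E\max_r\|P_{\operatorname{col}(X)}F_r\|_F^2 .$$
The empirical version converges uniformly, since the domain is compact and the summands are bounded and Lipschitz.

For large $C_0$, all squared singular values of $X$ lie in $[N\sigma^2/2,\,2N\sigma^2]$, except with probability $2e^{-cN}$ [18, Ch. 4]. Suppose that $\mathcal F$ is within $\sqrt\eta/10$ of the truth. Since $h$ is orthogonal to every $G_r$, we have $\|\bar X^\top F_r\|_F^2\le L+\gamma^2\eta/100$. Therefore
$$\Psi(\mathcal F)\le\gamma^2\eta/25+4L+4RML+1 .$$

Suppose instead that $v\in F_1$. With probability at least $1/3$, the singular value bounds hold and $\|X^\top v\|^2\ge\gamma^2\eta/2$. Hence $\Psi(\mathcal F)\ge\gamma^2\eta/12$, which is larger once $\gamma$ is large. ∎

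At $\sigma=N^{-1/4}$, for example, $a$ and $b$ are bounded. Algorithm 1 then succeeds with $O(\sqrt N)$ views on every admissible instance in our classes, while (8) can fail however many views are supplied.

## V. Conclusions

Under conditions (A1)–(A3), and with Gaussian noise of known level, separated shared subspaces in SCoS can be estimated to any fixed accuracy at every noise level. The number of views needed under worst-case interference depends strongly on their geometry. The factor $(1+N\sigma^4)^m$ is paid once for independent subspaces of dimension at least two, and $R$ times for the hardest overlapping arrangements. Overlap is therefore a statistical obstacle for every method.

Three questions remain open: the exact dependence on $N$ in Theorem 2 when $j$ does not divide $R$ or $j>m$, the joint dependence on the accuracy $\varepsilon$, and the regime in which $R$ or $M$ grows.
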